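\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\W{\mathrm{W}}
\newcommand\cP{\mathcal{P}}

\begin{document}

\begin{center}
\textbf{\LARGE Optimal matching of Gaussian samples\\[2mm] by median cuts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 7mm

\begin{abstract}
Let $\mu_n$ be the empirical measure of $n$ independent points drawn from the
standard Gaussian measure $\mu$ on $\R^d$, $d \geq 3$. A theorem of M.~Ledoux and
J.-X.~Zhu states that
$$
\E \big( \W_p^p(\mu_n,\mu) \big) \, \approx \, \frac{1}{n^{p/d}}
$$
for all $1 \leq p < d$. This note gives a short, elementary and self-contained
proof. The space is halved repeatedly into boxes of equal Gaussian measure, and
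mass is moved along one coordinate at a time. A single concavity inequality on
the line controls both the shape of the boxes and the cost of each move. The
same argument yields the exact order $(\log n)^{d/2}/n$ when $p=d$.
\end{abstract}

\vskip 4mm

\section{Introduction and main results} \label{sec.1}

For $p \geq 1$, and probability measures $\nu, \nu'$ on $\R^d$ with finite $p$-th
moments, consider the Kantorovich distance
$$
\W_p(\nu,\nu') \, = \, \inf_\pi \bigg( \int_{\R^d \times \R^d} |x-y|^p \, d\pi(x,y) \bigg)^{1/p},
$$
where $\pi$ runs over the couplings of $\nu$ and $\nu'$ and $|\cdot|$ is the
Euclidean norm (see \cite{V09}). If $X_1, \ldots, X_n$ are independent with law
$\mu$, and $\mu_n = \frac 1n \sum_{i=1}^n \delta_{X_i}$, the optimal matching
problem asks how fast $\E(\W_p^p(\mu_n,\mu))$ tends to zero. We write
$A \lesssim B$ when $A \leq CB$ for a constant $C$ depending only on $p$ and $d$,
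and $A \approx B$ when the reverse inequality holds as well.

For the uniform measure on $[0,1]^d$, the order is $(\frac{\log n}{n})^{p/2}$ if
$d=2$, a result which goes back to M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady
\cite{AKT84}, and $n^{-p/d}$ if $d \geq 3$ (see \cite{L17,GT21}). For a general
law with sufficiently many moments, the dyadic method of \cite{DSS13,FG15} gives
the upper bound $n^{-p/d}$ as long as $p < \frac d2$, and this bound may fail for
larger $p$. In the Gaussian case, M.~Ledoux and J.-X.~Zhu \cite{LZ21} showed that
it persists for all $p<d$.

\begin{theorem}[Ledoux--Zhu] \label{thm.main}
If $\mu$ is the standard Gaussian measure on $\R^d$, $d \geq 3$, and
$1 \leq p < d$, then for all $n \geq 1$,
$$
\E \big( \W_p^p(\mu_n,\mu) \big) \, \approx \, \frac{1}{n^{p/d}} \, .
$$
\end{theorem}

The proof in \cite{LZ21} follows the pde method of \cite{AST19}. It truncates the
sample, smooths it by the Ornstein--Uhlenbeck semigroup for a position-dependent
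time, and then combines a negative Sobolev norm, Meyer's Riesz transform
inequalities, Rosenthal's inequality and precise estimates of the Mehler kernel.
The range $p<2$ is taken from earlier work. Later, E.~Caglioti, M.~Goldman,
F.~Pieroni and D.~Trevisan \cite{CGPT24} found the rates for all $p$ and $d$, and
the limiting constants for $p \leq d$, for a class of radial laws containing the
Gaussian. They use approximate sub- and super-additivity along a decomposition
of space adapted to the radial symmetry and to the decay of the density.

The aim of this note is a direct proof of Theorem~\ref{thm.main}, in the whole
range $1 \leq p < d$ at once. It involves no truncation, smoothing or pde, and it
assumes no matching theorem, not even the one for the cube. A few more lines
settle the endpoint $p=d$.

\begin{theorem} \label{thm.pd}
If $\mu$ is the standard Gaussian measure on $\R^d$, $d \geq 3$, then for all
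$n \geq 2$,
$$
\E \big( \W_d^d(\mu_n,\mu) \big) \, \approx \, \frac{(\log n)^{d/2}}{n} \, .
$$
\end{theorem}

This order was conjectured in \cite{LZ21}, where the upper bound is obtained with
a power of $\log n$ quadratic in $d$. It was first established in \cite{CGPT24}.
Thus only the proofs are new here. They do not give the limiting constants, and
they lose a power of $\log n$ in the case $p=d=2$ of \cite{L17}.

The scheme of successive halvings, each corrected by a one-dimensional transport,
is that of \cite{AKT84}. The closest version is the one of M.~Goldman and
D.~Trevisan \cite{GT21} for the cube in dimension $d \geq 3$. They sum the errors
over the scales of a partition into rectangles of bounded aspect ratio, and they
point out that one-dimensional transport may replace their pde estimate. Cutting
the widest side at its median is the rule of the $k$-d trees of \cite{FBF77}, and
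the concavity property used below is a classical feature of log-concave laws on
the line \cite{B96}. What is added here is the choice of the quantity
$$
\frac{\text{measure of $I$}}{\text{supremum of the density on $I$}}
$$
as the width of an interval $I$. With this choice, all Gaussian boxes, including
the unbounded ones, behave like Euclidean rectangles, and the tails need no
separate treatment.

Section~\ref{sec.2} establishes the properties of this width and constructs the
partitions. Section~\ref{sec.3} bounds the matching cost by the widths of the
boxes. Theorems~\ref{thm.main} and \ref{thm.pd} are deduced in
Sections~\ref{sec.4} and \ref{sec.5}. From now on, $\gamma$ is the standard
Gaussian measure on $\R$, with density $\varphi$, and $\mu = \gamma^{\otimes d}$
has density $\rho(x) = \varphi(x_1) \cdots \varphi(x_d)$.

\section{Properties of median cuts} \label{sec.2}

Let $I \subset \R$ be a non-empty open interval, bounded or not, and let
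$\gamma_I = \gamma(\, \cdot \mid I)$. Define the \emph{width} of $I$ by
$$
w(I) \, = \, \frac{\gamma(I)}{\sup_I \varphi} \, .
$$
The median $m$ of $\gamma_I$ cuts $I$ into two open intervals $I^-$ and $I^+$ of
equal measure. Changing their weights produces the probability measures
$$
\gamma_I^\theta \, = \, \frac{1-\theta}{2} \, \gamma_{I^-} + \frac{1+\theta}{2} \, \gamma_{I^+},
\quad \theta \in [-1,1],
$$
whose density with respect to $\gamma_I$ is $1 \pm \theta$ on $I^\pm$.

\begin{proposition} \label{prop.line}
For every such $I$, every $p \geq 1$ and every $\theta \in [-1,1]$,
\begin{enumerate}
\item[\rm (i)] $\frac 12 \, w(I) \leq w(I^\pm) \leq w(I)$;
\item[\rm (ii)] $\int_I |x-m|^p \, d\gamma_I(x) \lesssim w(I)^p$;
\item[\rm (iii)] $\W_p(\gamma_I^\theta, \gamma_I) \lesssim |\theta| \, w(I)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $w = w(I)$ and let $F : I \to (0,1)$ be the distribution function of
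$\gamma_I$. Since $F''(x) = -xF'(x)$, the positive function $J = F' \circ F^{-1}$
has the decreasing derivative $-F^{-1}$, and is therefore concave on $(0,1)$.
Hence $J(u) \geq \frac uv J(v)$ if $u \leq v$, and
$J(u) \geq \frac{1-u}{1-v} J(v)$ if $u \geq v$. In both cases
$J(u) \geq \min(u,1-u) J(v)$. As $\sup J = \frac 1w$, this means that
\begin{equation} \label{eq.key}
w \, F' \, \geq \, \min(F, 1-F) \quad \text{on } I.
\end{equation}

At the point $m$, \eqref{eq.key} reads $\varphi(m) \geq \frac 12 \sup_I \varphi$.
So $\sup_{I^\pm} \varphi$ lies between $\frac 12 \sup_I \varphi$ and
$\sup_I \varphi$, while $\gamma(I^\pm) = \frac 12 \gamma(I)$. This is (i).

By \eqref{eq.key} again, $L = \log \frac{F}{1-F}$ satisfies
$L' = \frac{F'}{F(1-F)} \geq \frac 1w$, so that
\begin{equation} \label{eq.logit}
|x-y| \, \leq \, w \, |L(x) - L(y)|, \quad x,y \in I.
\end{equation}
Since $L(m)=0$ and $F$ is uniformly distributed under $\gamma_I$, the integral in
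(ii) is at most $w^p \int_0^1 |\log \frac{u}{1-u}|^p du \lesssim w^p$.

If $|\theta| > \frac 12$, (iii) follows from (ii) and the triangle inequality
through $\delta_m$, because $\gamma_I^\theta \leq 2\gamma_I$. If
$|\theta| \leq \frac 12$, let $G$ be the distribution function of
$\gamma_I^\theta$. The map $T = F^{-1} \circ G$ sends $\gamma_I^\theta$ to
$\gamma_I$, and both ratios $\frac GF$ and $\frac{1-G}{1-F}$ lie between
$1-|\theta|$ and $1+|\theta|$. By \eqref{eq.logit}, for every $x \in I$,
$$
|T(x) - x| \, \leq \, w \, \bigg| \log \frac{G(x)}{F(x)} - \log \frac{1-G(x)}{1-F(x)} \bigg|
\, \leq \, w \log \frac{1+|\theta|}{1-|\theta|} \, \leq \, 4 \, |\theta| \, w ,
$$
which proves (iii).
\end{proof}

For a box $Q = I_1 \times \cdots \times I_d$, set $w(Q) = \max_j w(I_j)$ and
$\mu_Q = \mu(\, \cdot \mid Q) = \gamma_{I_1} \otimes \cdots \otimes \gamma_{I_d}$.
Cut the widest side of $Q$ (the first one, in case of a tie) at its median. This
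splits $Q$ into two boxes $Q^-$ and $Q^+$ of equal measure. The measure
$\mu_Q^\theta = \frac{1-\theta}{2} \mu_{Q^-} + \frac{1+\theta}{2} \mu_{Q^+}$ is the
same product as $\mu_Q$, except that the factor $\gamma_{I_j}$ which has been cut
is replaced by $\gamma_{I_j}^\theta$. Moving this coordinate only, (iii) gives
\begin{equation} \label{eq.tilt}
\W_p(\mu_Q^\theta, \mu_Q) \, \lesssim \, |\theta| \, w(Q),
\end{equation}
while (ii), applied to each coordinate, gives
\begin{equation} \label{eq.spread}
\int_Q \int_Q |x-y|^p \, d\mu_Q(x) \, d\mu_Q(y) \, \lesssim \, w(Q)^p .
\end{equation}

Now let $\cP_0 = \{\R^d\}$ and $\cP_{k+1} = \{ Q^-, Q^+ \, ; \, Q \in \cP_k \}$. Up
to a null set, $\cP_k$ is a (deterministic) partition of $\R^d$ into $2^k$ boxes
of measure $2^{-k}$.

\begin{proposition} \label{prop.width}
If $Q \in \cP_k$ and $x \in Q$, then $w(Q) \leq 2 \, \big( 2^k \rho(x) \big)^{-1/d}$.
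\end{proposition}

\begin{proof}
The widths of the $d$ sides of a box of $\cP_k$ are within a factor $2$ of each
other. Indeed, this is true of $\R^d$. If it is true of $Q$, then by (i) all sides
of $Q^\pm$ have widths in $[\frac 12 w(Q), w(Q)]$, so it is true of $Q^\pm$.
Consequently, for $x \in Q = I_1 \times \cdots \times I_d \in \cP_k$,
\[
\Big( \frac{w(Q)}{2} \Big)^d \, \leq \, \prod_{j=1}^d w(I_j)
\, = \, \frac{\mu(Q)}{\sup_Q \rho} \, \leq \, \frac{1}{2^k \rho(x)} \, . \qedhere
\]
\end{proof}

\section{A mass transportation bound} \label{sec.3}

Fix $p \geq 1$, and denote the mean width of the boxes of $\cP_k$ by
$$
w_k \, = \, \bigg( \sum_{Q \in \cP_k} \mu(Q) \, w(Q)^p \bigg)^{1/p}.
$$

\begin{proposition} \label{prop.transport}
Let $K \geq 0$ be the integer such that $2^K \leq n < 2^{K+1}$. Then
$$
\Big[ \E \big( \W_p^p(\mu_n,\mu) \big) \Big]^{1/p}
\, \lesssim \, \sum_{k=0}^K \sqrt{\frac{2^k}{n}} \; w_k .
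$$
\end{proposition}

\begin{proof}
Almost surely, no $X_i$ falls on a cut. We pass from $\mu = \nu_0$ to $\mu_n$
through the random probability measures
$$
\nu_k \, = \, \sum_{Q \in \cP_k} \mu_n(Q) \, \mu_Q , \quad k = 0, \ldots, K.
$$

Let $k<K$. Write $N_Q = n\mu_n(Q)$ for the number of sample points in a box $Q$,
and set $\theta_Q = (N_{Q^+} - N_{Q^-})/N_Q$, with $\theta_Q = 0$ if $N_Q = 0$.
Then $\nu_{k+1} = \sum_{Q \in \cP_k} \mu_n(Q) \, \mu_Q^{\theta_Q}$. Transporting
within each box by means of \eqref{eq.tilt},
\begin{equation} \label{eq.step}
\W_p^p(\nu_{k+1},\nu_k) \, \lesssim \, \frac 1n \sum_{Q \in \cP_k} N_Q \, |\theta_Q|^p \, w(Q)^p .
\end{equation}
Fix $Q \in \cP_k$, and put $\lambda = n2^{-k} \geq 1$ and
$\Delta = |N_{Q^+} - \frac \lambda2| + |N_{Q^-} - \frac \lambda2|$. The variables
$N_{Q^\pm}$ are binomial with mean $\frac \lambda2$, so that
$\E(\Delta^p) \lesssim \lambda^{p/2}$. (Such a variable $N$ satisfies
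$\E(e^{t(N-\lambda/2)}) \leq e^{\lambda(e^t-1-t)/2} \leq \sqrt e$ for
$t = \pm \lambda^{-1/2}$.) Moreover,
$$
N_Q |\theta_Q| \, \leq \, \Delta \qquad \text{and} \qquad
\lambda |\theta_Q| \, \leq \, N_Q |\theta_Q| + |N_Q - \lambda| \, \leq \, 2\Delta .
$$
Hence
$\E(N_Q |\theta_Q|^p) \leq (\frac 2\lambda)^{p-1} \E(\Delta^p) \lesssim \lambda^{1-p/2}$.
Since $\frac \lambda n = \mu(Q)$, \eqref{eq.step} yields
\begin{equation} \label{eq.level}
\E \big( \W_p^p(\nu_{k+1},\nu_k) \big) \, \lesssim \, \Big( \frac{2^k}{n} \Big)^{p/2} w_k^p .
\end{equation}

To couple $\mu_n$ with $\nu_K$, spread the mass of each $X_i$ according to
$\mu_Q$, where $Q$ is the box of $\cP_K$ containing $X_i$. By \eqref{eq.spread},
\begin{equation} \label{eq.last}
\E \big( \W_p^p(\mu_n,\nu_K) \big)
\, \leq \, \sum_{Q \in \cP_K} \mu(Q) \int_Q \int_Q |x-y|^p \, d\mu_Q(x) \, d\mu_Q(y)
\, \lesssim \, w_K^p .
\end{equation}
As $\frac{2^K}{n} > \frac 12$, the claim follows from \eqref{eq.level},
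\eqref{eq.last} and the triangle inequalities for $\W_p$ and in $\mathrm{L}^p$.
\end{proof}

It is the factor $|\theta_Q|^p$ in \eqref{eq.step} which allows $p \geq \frac d2$.
Carrying only the excess mass across the cut, as in the dyadic method, would
give $|\theta_Q|$ instead.

\section{The case $1 \leq p < d$} \label{sec.4}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Proposition~\ref{prop.width},
$$
w_k^p \, = \, \sum_{Q \in \cP_k} \int_Q w(Q)^p \rho(x) \, dx
\, \leq \, 2^p \, 2^{-kp/d} \int_{\R^d} \rho(x)^{1 - \frac pd} \, dx ,
$$
and the last integral is finite because $p<d$. Thus $w_k \lesssim 2^{-k/d}$.
Because $d \geq 3$, Proposition~\ref{prop.transport} then gives
\begin{equation} \label{eq.sum}
\Big[ \E \big( \W_p^p(\mu_n,\mu) \big) \Big]^{1/p}
\, \lesssim \, \frac{1}{\sqrt n} \sum_{k=0}^K 2^{k(\frac 12 - \frac 1d)}
\, \lesssim \, \frac{1}{n^{1/d}} \, .
\end{equation}

The lower bound is the usual volume argument (cf.~\cite{D69}). A ball of radius
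$r = (2n)^{-1/d}$ has $\mu$-measure at most
$(2r)^d (2\pi)^{-d/2} \leq \frac{1}{2n}$. Whatever the sample, at least half of
the mass of $\mu$ therefore lies at distance $r$ or more from
$\{X_1, \ldots, X_n\}$, and $\W_p^p(\mu_n,\mu) \geq \frac 12 (2n)^{-p/d}$.
\end{proof}

\section{The case $p=d$} \label{sec.5}

\begin{proof}[Proof of Theorem~\ref{thm.pd}]
By Proposition~\ref{prop.line}(i), every box of $\cP_k$ has width at most
$w(\R) = \sqrt{2\pi}$. Use this bound for $|x| > R = 2\sqrt{k+1}$, and
Proposition~\ref{prop.width} for $|x| \leq R$. Since
$\mu(|x|>R) \lesssim e^{-R^2/4} \leq 2^{-k}$, we get, with $p=d$,
$$
w_k^d \, = \, \sum_{Q \in \cP_k} \int_Q w(Q)^d \rho(x) \, dx
\, \lesssim \, 2^{-k} R^d + \mu \big( |x|>R \big) \, \lesssim \, 2^{-k} (k+1)^{d/2}.
$$
So \eqref{eq.sum} holds with an additional factor
$\sqrt{K+1} \lesssim \sqrt{\log n}$, which is the upper bound.

Conversely, for $|x| \leq \sqrt{\log n}$, let $B_x$ be the ball with center $x$
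and radius $r(x) = \varepsilon (n\rho(x))^{-1/d}$, where $0 < \varepsilon \leq 1$.
Then $r(x) \lesssim n^{-1/(2d)}$, so that
$\rho \leq e^{r(x)|x|} \rho(x) \lesssim \rho(x)$ on $B_x$, and
$n\mu(B_x) \lesssim \varepsilon^d$. If $\varepsilon$ is small enough in terms of
$d$, the ball $B_x$ thus contains no sample point with probability at least
$\frac 12$. Hence
\[
\E \big( \W_d^d(\mu_n,\mu) \big)
\, \geq \, \int_{\R^d} \E \Big( \min_i |x-X_i|^d \Big) d\mu(x)
\, \geq \, \frac 12 \int_{\{|x| \leq \sqrt{\log n}\}} r^d \rho \, dx
\, \approx \, \frac{(\log n)^{d/2}}{n} \, . \qedhere
\]
\end{proof}

\end{document}
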